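# Log-Robust Portfolio Management over Many Periods: An Exact Linear Program and the Price of Short Sales

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kawas and Thiele showed that the one-period, long-only Log-robust portfolio problem is a linear program. We extend their theorem to any number of periods, with proportional transaction costs and with trades that may depend arbitrarily on past returns. The budget of uncertainty may be shared across time, and returns may be correlated across assets and dates. For a long-only manager who starts from cash, one linear program of polynomial size gives the exact optimal worst-case wealth and an optimal policy. Even perfect foresight cannot raise this guarantee. Initial holdings, weight limits without trading costs, and a linear capital gains tax lead to exact convex programs.

We then allow short positions totaling at most $p$ times wealth, with no trading costs and moderate one-period returns. A convex program determines the optimal log-wealth within $2p(1+p)\Omega$, where $\Omega$ is the sum of the squared one-period return spreads. For every fixed rational polytope of weights with more than one point and $p>0$, improving this error by a certain absolute constant factor is PSPACE-hard. The long-only problem also becomes PSPACE-hard if the uncertainty set is placed on ordinary returns, or if weight limits are combined with date-dependent trading costs. All the hard instances have serially dependent returns.

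**Keywords:** robust optimization, portfolio management, transaction costs, computational complexity.

## 1 Introduction

Robust portfolio models replace a distribution of returns by a set of plausible returns and maximize the wealth guaranteed over that set. Ben-Tal and Nemirovski (1999) and Bertsimas and Sim (2004) place the set on ordinary returns. Kawas and Thiele (2008) place it on continuously compounded returns and call the model Log-robust. Their main theorem states that, for one period and without short sales, the optimal worst-case wealth is $w_0\exp(F(\Gamma))$. Here $w_0$ is the initial wealth, $\Gamma$ is the budget of uncertainty, and $F(\Gamma)$ is the value of a linear program. The model was later extended to short sales, exactly for independent assets and heuristically for correlated ones (Kawas and Thiele (2011)), to transaction costs (Pae and Sabbaghi (2014)), and to ambiguous parameters (Kawas and Thiele (2017)). Ghahtarani et al. (2021) survey this work. We know of no exact Log-robust result for a manager who rebalances as returns are observed.

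That problem looks much harder. Trading costs make the whole vector of holdings a state variable, and a shared uncertainty set makes the past informative about the future. The multi-period robust models of Ben-Tal et al. (2000) and Bertsimas and Pachamanova (2008), which use ordinary returns, obtain tractability by fixing the plan in advance instead of optimizing over all policies. Fixed plans are known to be optimal in special situations, such as constraint-wise uncertainty (Marandi and den Hertog (2018)) and frictionless utility maximization with uncertain Lévy characteristics (Neufeld and Nutz (2018)). Multi-stage robust combinatorial problems, on the other hand, can be complete for higher levels of the polynomial hierarchy or for PSPACE (Goerigk et al. (2022), Grüne et al. (2026)). This paper shows that the long-only Log-robust problem remains a linear program, and identifies three nearby models that are PSPACE-hard.

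Our tools have earlier sources. Writing wealth as a mixture over sequences of assets, with a charge for each switch, is the idea behind the switching portfolios of Singer (1997). The entropy formula for a sum of exponentials underlies geometric programming (Duffin et al. (1967)), and Anantharam and Borkar (2017) use a dynamic form of it in risk-sensitive control. Our reductions start from a theorem of Condon et al. (1997). They use the standard device of a concave penalty that forces integrality, and the replication argument of Cox et al. (1979).

**Contributions.**

- We solve the fully adaptive, long-only, multi-period problem with proportional costs by one linear program (Theorem 2.3). With one period and no costs, this is the theorem of Kawas and Thiele (2008).
- We give an exact convex program for a class of long-only models that covers initial holdings, deposits, weight limits without trading costs, and a linear capital gains tax (Theorem 3.1).
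- For short sales without trading costs and with moderate one-period returns, we give an approximation guarantee and a hardness bound that match up to an absolute constant (Theorems 3.2 and 3.3).
- We show that the traditional robust model is PSPACE-hard even for two assets held long. The same holds for the Log-robust model with both a weight limit and date-dependent costs (Theorem 3.4).

**Outline.** Section 2 derives the linear program. Section 3 treats constrained positions, short sales and complexity. Section 4 works through an example, and Section 5 concludes. The appendix contains the proofs.

## 2 Portfolio Management with Rebalancing Costs

### 2.1 Generalities

We use the following notation.

- $n$: the number of assets,
- $H$: the number of periods,
- $w_0>0$: the initial wealth,
- $r_{t,i}$: the continuously compounded return of asset $i$ in period $t$,
- $\kappa_{t,ij}\ge0$: the cost of moving money from $i$ to $j$ at the start of period $t$,
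- $\Delta$: the unit simplex of $\mathbb R^n$.

A dollar moved from $i$ to $j$ buys $e^{-\kappa_{t,ij}}$ dollars of $j$, and $\kappa_{t,ii}=0$. Proportional commissions on sales and purchases are of this form. If chains of exchanges are allowed on a single date, we replace $\kappa_t$ by the corresponding shortest-path distances.

The array $r=(r_{t,i})$ lies in a nonempty compact convex set $U$, and we write $\rho(\chi)=\min_{r\in U}\langle\chi,r\rangle$. The main example is the budgeted set

$$
U=\Big\{m+Az:\ z\in[-1,1]^N,\ \sum_{k=1}^N|z_k|\le\Gamma\Big\}. \tag{1}
$$

The matrix $A$ is arbitrary, so one driver $z_k$ may affect many assets and many dates. Kawas and Thiele (2008) take $H=1$, $m_i=(\mu_i-\sigma_i^2/2)T$ and $A=c\sqrt T\,Q^{1/2}$. Here $\mu_i$ and $\sigma_i$ are the drifts and volatilities, $Q$ is the covariance matrix, $T$ is the horizon and $c$ is the range parameter.

### 2.2 Problem Setup

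The initial wealth sits in a cash account labeled $0$. Put $I_1=\{0\}$ and $I_t=\{1,\dots,n\}$ for $t\ge2$. At the start of period $t$, the manager chooses a row-stochastic matrix $P_t$ and moves the fraction $P_{t,ij}$ of holding $i\in I_t$ into asset $j$. The holdings and the final wealth are

$$
h_{0,0}=w_0,\qquad h_{t,j}=e^{r_{t,j}}\sum_{i\in I_t}h_{t-1,i}P_{t,ij}e^{-\kappa_{t,ij}},\qquad W=\sum_{j=1}^n h_{H,j}. \tag{2}
$$

A policy is *fixed* if the $P_t$ are constants. It is *adaptive* if each $P_t$ is any function of $r_1,\dots,r_{t-1}$, and *clairvoyant* if each $P_t$ is any function of the entire array $r$. The supremum of $\inf_{r\in U}W$ over each class defines the values

$$
V_{\rm fix}\le V_{\rm ad}\le V_{\rm cl}.
$$

The manager's problem is to attain $V_{\rm ad}$.

### 2.3 Problem Reformulation

We call $f=(f_{t,ij})\ge0$ a *flow* if, with $\chi_{0,0}=1$,

$$
\sum_{j=1}^n f_{t,ij}=\chi_{t-1,i}\quad(i\in I_t),\qquad \chi_{t,j}=\sum_{i\in I_t}f_{t,ij}\quad(j=1,\dots,n), \tag{3}
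$$

for $t=1,\dots,H$. The *policy of* $f$ is the fixed policy $P_{t,ij}=f_{t,ij}/\chi_{t-1,i}$. Rows with $\chi_{t-1,i}=0$ are chosen arbitrarily.

**Lemma 2.1 (Pathwise guarantee)** *For every flow $f$ and every array $r$, whether in $U$ or not, the policy of $f$ achieves*
$$W\ge w_0\exp\big(\langle\chi,r\rangle-\langle\kappa,f\rangle\big).$$

**Lemma 2.2 (Wealth under foresight)** *For a given $r$, the largest achievable wealth is*
$$w_0\exp\Big(\max_{f\text{ flow}}\big[\langle\chi,r\rangle-\langle\kappa,f\rangle\big]\Big).$$

The same bilinear expression appears in both lemmas, which leads to our main theorem.

**Theorem 2.3 (Optimal wealth and policy)**

*(i) For every nonempty compact convex $U$,*
$$
V_{\rm fix}=V_{\rm ad}=V_{\rm cl}=w_0e^{F},\qquad F=\max_{f\text{ flow}}\big[\rho(\chi)-\langle\kappa,f\rangle\big]. \tag{4}
$$

*(ii) The policy of any maximizing flow is optimal. Moreover, there is a single scenario $r^*\in U$ in which no policy ends with more than $w_0e^F$.*

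*(iii) For the budgeted set (1), $F=F(\Gamma)$ is the value of the linear program*
$$
\begin{aligned}
\max_{f,\chi,\eta,\xi}\quad&\langle m,\chi\rangle-\langle\kappa,f\rangle-\eta\Gamma-\sum_{k=1}^N\xi_k\\
\text{s.t.}\quad&-(\eta+\xi_k)\le(A^\top\chi)_k\le\eta+\xi_k,\quad\forall k,\\
&(f,\chi)\text{ satisfies (3)},\qquad f,\eta,\xi\ge0.
\end{aligned} \tag{5}
$$

**Remarks.**

- Problem (5) has $O(Hn^2+N)$ variables and $O(Hn+N)$ constraints besides nonnegativity. For $H=1$ and $\kappa=0$, it is Problem (13) of Kawas and Thiele (2008), which contains their independent and special correlated cases.
- The optimal policy fixes the *fractions transferred*. The portfolio weights drift with prices and need not equal $\chi_t$.
- By Lemma 2.1, the optimal policy also satisfies $\mathrm E\ln W\ge\ln w_0+F$ under every distribution whose mean lies in $U$, however heavy its tails. The point mass at $r^*$ shows that no policy guarantees more over this class of distributions.

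### 2.4 Structure of the Optimal Solution

When the market parameters do not change over time, the problem reduces to one period with a rescaled budget.

**Corollary 2.4 (Stationary markets)** *Let $r_t=m^\circ+A^\circ z_t$ for all $t$, where $\|z_t\|_\infty\le1$ and $\sum_t\|z_t\|_1\le\Gamma$, and let $\kappa_1=0$. Let $F^\circ$ be the one-period value for the data $(m^\circ,A^\circ)$. Then, whatever the later costs are,*
$$F(\Gamma)=H\,F^\circ(\Gamma/H).$$
*It is optimal among all adaptive policies to buy a one-period optimal portfolio for the budget $\Gamma/H$ and hold it.*

Section 4 shows that trading can be valuable when the parameters vary.

## 3 Portfolio Management with Constrained Positions

### 3.1 Long-Only Case

Several long-only models fit one description. Take a finite acyclic directed graph with a source and a sink, in which every node lies on a source–sink path. The amount $w_0$ enters at the source. A dollar sent along arc $e$ becomes $\exp(\ell_e(r))$ dollars, where $\ell_e$ is affine.

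At each node $v$ other than the sink, the arriving money is divided among the outgoing arcs in proportions $\pi_v\in X_v$. The set $X_v$ is a nonempty compact convex set of probability vectors. The final wealth $W$ is the amount that reaches the sink. Fixed and clairvoyant policies are defined as before.

For a unit source–sink flow $f$, let $f_v$ be the flow leaving $v$. For a vector $y$ indexed by arcs, let $y_v$ be its restriction to the arcs leaving $v$. We set $0\ln(0/b)=0$, and $a\ln(a/0)=+\infty$ for $a>0$.

**Theorem 3.1 (Optimal wealth and policy)** *For every nonempty compact convex $U$, we have $V_{\rm fix}=V_{\rm cl}=w_0e^{\Phi}$, where $\Phi$ is the value of the convex program*
$$
\begin{aligned}
\max_{f,y}\quad&\min_{r\in U}\sum_e f_e\ell_e(r)-\sum_e f_e\ln\frac{f_e}{y_e}\\
\text{s.t.}\quad&f\text{ is a unit flow},\qquad y_v\in f_vX_v,\quad\forall v\ne\text{sink}.
\end{aligned} \tag{6}
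$$
*If $(f,y)$ is optimal, so is the fixed policy $\pi_v=y_v/f_v$, with $\pi_v\in X_v$ arbitrary when $f_v=0$.*

Every class of adaptive policies that lies between the fixed and the clairvoyant ones therefore has the same value. For the set (1), the inner minimum is dualized as in (5). With polyhedral $X_v$, the result is a relative-entropy program whose size is linear in that of the data. Three cases are of particular interest.

- **Weight limits without trading costs.** Use one node per date, $n$ parallel arcs between consecutive dates, and $X_v=X\subseteq\Delta$.
- **Initial holdings and deposits with trading costs.** Use one node for each pair of a date and an asset, with arcs as in (2). The source distributes the total of the holdings and deposits to their entry nodes, so its set $X_v$ is a single point. The returns consistent with an observed history again form a compact convex set. Hence (6) also gives the exact optimal continuation after any history.
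- **Capital gains tax.** Suppose gains are taxed at rate $\tau$ on the exact purchase price, losses earn an immediate rebate at the same rate, wash sales are allowed, and everything is sold by the horizon. A dollar in a lot with cumulative log-return $R$ pays $(1-\tau)e^R+\tau$. Use one node per date, and one intermediate node for each asset, purchase date and sale date. The intermediate node splits its money in the forced proportions $(1-\tau,\tau)$ between arcs with log-gains $R$ and $0$. This graph commits to each sale date at purchase. A clairvoyant manager loses nothing by committing and a fixed policy can be implemented, so the value also applies when sale dates are chosen adaptively.

### 3.2 General Case with Short Sales

We now remove trading costs and require the weights $x_t$ in each period to lie in a nonempty compact convex set $X\subseteq\{x:\sum_ix_i=1\}$. Then $W=w_0\prod_t\langle x_t,e^{r_t}\rangle$, with the exponential taken componentwise. The three classes of policies now refer to the choice of $x_t$. Define

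$$
p=\max_{x\in X}\sum_i\max(-x_i,0),\qquad \omega_t=\max_{r\in U}\max_{i,j}(r_{t,i}-r_{t,j}),\qquad \Omega=\sum_{t=1}^H\omega_t^2.
$$

Thus $p$ is the largest permitted total short position. We assume

$$
(1+p)\,\omega_t\le\tfrac14,\quad\forall t, \tag{7}
$$

which keeps wealth positive. With $\mathrm{KL}(q\|a)=\sum_iq_i\ln(q_i/a_i)$, let

$$
\begin{aligned}
\Phi_X=\max_{a_t,b_t,q_t\in\Delta}\quad&\rho(\chi)-(1+p)\sum_t\mathrm{KL}(q_t\|a_t)\\
\text{s.t.}\quad&\chi_t=(1+p)q_t-pb_t,\qquad(1+p)a_t-pb_t\in X,\quad\forall t.
\end{aligned} \tag{8}
$$

**Theorem 3.2 (Approximation guarantee)** *Under (7), for every nonempty compact convex $U$,*
$$
\Phi_X-2p(1+p)\Omega\ \le\ \ln\frac{V_{\rm fix}}{w_0}\ \le\ \ln\frac{V_{\rm ad}}{w_0}\ \le\ \ln\frac{V_{\rm cl}}{w_0}\ \le\ \Phi_X .
$$
*The fixed weights $x_t=(1+p)a_t-pb_t$ from an optimal solution of (8) secure the lower bound. If the only restriction is that short positions total at most $p$, then $\Phi_X=\max\{\rho(\chi):\chi_t\in X\ \forall t\}$. For the set (1), this is a linear program.*

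The error does not depend on the number of assets, and it vanishes at $p=0$. The next theorem shows that its order is optimal.

**Theorem 3.3 (Matching lower bound)** *There is an absolute constant $c_0>0$ with the following property. Fix any rational polytope $X$ of weights that has more than one point and $p>0$.*

*(i) Given $H$ and a set (1) with rational data, it is PSPACE-hard to estimate $\ln V_{\rm ad}$ within additive error $c_0\,p(1+p)\Omega$. This holds even when $\Gamma=N$, condition (7) is satisfied, and $1\le\Omega\le2$.*

*(ii) There are instances satisfying (7) in which $V_{\rm fix}<V_{\rm ad}<V_{\rm cl}$.*

Consider a fixed rational polytope with more than one point. Without trading costs, foresight is worthless in every instance exactly when the polytope is long-only. If it is not long-only, the best error attainable in polynomial time under (7) has order $p(1+p)\Omega$, unless $\mathrm P=\mathrm{PSPACE}$. Two assets and an arbitrarily small fixed $p$ suffice for hardness.

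### 3.3 Limits of the Long-Only Results

Two further changes destroy tractability even without short sales.

**Theorem 3.4 (Hard long-only models)** *In each model below, with $H$ and a rational set (1) with $\Gamma=N$ as input, it is PSPACE-hard to approximate $V_{\rm ad}$ within any constant factor.*

*(i) The traditional robust model without trading costs. Gross returns are $1+r_{t,i}$ with $|r_{t,i}|\le1/2$, and the weights lie in any fixed rational polytope $X\subseteq\Delta$ with more than one point.*

*(ii) The long-only Log-robust model with two assets, in which the first asset may carry at most half of the wealth after each trading date. Transfers cost a fixed rational $\kappa>0$ on specified dates and are free on the others.*

In one period, the traditional and Log-robust models are both linear programs. Theorems 2.3 and 3.4(i) show that over many periods only the Log-robust model stays tractable, unless $\mathrm P=\mathrm{PSPACE}$. Part (ii) explains why Section 3.1 treats weight limits and trading costs separately.

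## 4 Numerical Example

**Setup.** Take two assets, two periods, $w_0=\$100{,}000$ and $\Gamma=1$. The returns are

$$
r_1=(0.05+0.1z_1,\ 0.05+0.3z_2),\qquad r_2=(0.05+0.3z_3,\ 0.05+0.1z_4).
$$

The initial purchase is free, and transfers at the second date cost $\kappa=0.01$.

**Analysis of the optimal solution.** Choose $\chi_1=(3/4,1/4)$ and $\chi_2=(1/4,3/4)$, with $f_{2,12}=1/2$ and $f_{2,21}=0$. Every entry of $A^\top\chi$ equals $0.075$, so the objective in (5) is $0.1-0.005-0.075=0.02$. The manager puts three quarters of the wealth into asset 1 and later moves two thirds of that holding, whatever its value, into asset 2.

The scenario $z=-(0.35,0.15,0.15,0.35)$ certifies optimality. In it, the asset sequences $(1,1)$, $(1,2)$, $(2,1)$ and $(2,2)$ have net log-returns $0.02$, $0.02$, $0$ and $0.02$.

**Comparison with buy-and-hold.** The optimal guarantee is $w_0e^{0.02}\approx\$102{,}020$. The one-period theorem, applied to the cumulative returns, gives the best buy-and-hold exponent

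$$\max_{0\le u\le1}\big[0.1-0.3\max(u,1-u)\big]=-0.05.$$

This corresponds to a guarantee of about $\$95{,}123$.

## 5 Conclusions

The Log-robust linear program extends exactly to adaptive long-only trading over many periods with proportional costs. Transferring predetermined fractions of each holding guarantees as much as perfect foresight does. With short sales, no trading costs and moderate one-period returns, exactness gives way to an error of order $p(1+p)\Omega$. No polynomial-time method improves that order unless $\mathrm P=\mathrm{PSPACE}$. Our reductions rely on drivers that affect several dates, so they do not settle the complexity of the hard models when each driver affects only one period.

## A Proofs

We use the following form of the minimax theorem. Let $\mathcal K$ and $U$ be nonempty compact convex sets, and let $\Psi(k,r)=B(k,r)-E(k)$. Suppose that $B$ is affine in each argument, and that $E:\mathcal K\to[0,\infty]$ is convex, lower semicontinuous and finite somewhere. Then there are $k^*$ and $r^*$ with

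$$
\Psi(k,r^*)\le\max_{\mathcal K}\min_U\Psi\le\Psi(k^*,r),\qquad\forall k\in\mathcal K,\ r\in U. \tag{9}
$$

This follows from Sion (1958), applied on $\{E<\infty\}\times U$. Semicontinuity and compactness show that the outer extrema are attained.

### A.1 Proof of Lemmas 2.1 and 2.2

For a sequence of assets $\mathbf i=(i_1,\dots,i_H)$, put $i_0=0$ and $L_{\mathbf i}(r)=\sum_t(r_{t,i_t}-\kappa_{t,i_{t-1}i_t})$. Expanding (2) gives

$$
W=w_0\sum_{\mathbf i}\Big(\prod_tP_{t,i_{t-1}i_t}\Big)e^{L_{\mathbf i}(r)}=w_0\,\mathrm E\,e^{L_{\mathbf i}(r)}, \tag{10}
$$

where $\mathbf i$ follows the Markov chain with transition matrices $P_t$.

For the policy of $f$, induction on $t$ using (3) gives $\Pr(i_{t-1}=i,\ i_t=j)=f_{t,ij}$. Hence $\mathrm E L_{\mathbf i}(r)=\langle\chi,r\rangle-\langle\kappa,f\rangle$, and Jensen's inequality proves Lemma 2.1.

By (10), the largest wealth for a given $r$ is $w_0\exp(\max_{\mathbf i}L_{\mathbf i}(r))$, attained by following a best sequence. Every sequence defines a flow. Conversely, we have just seen that the value of every flow is an average of the $L_{\mathbf i}(r)$. This proves Lemma 2.2. □

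### A.2 Proof of Theorem 2.3

Apply (9) to $\Psi(f,r)=\langle\chi,r\rangle-\langle\kappa,f\rangle$ on the polytope of flows. By Lemma 2.1, the policy of any maximizer in (4) earns at least $w_0e^F$ throughout $U$. By Lemma 2.2, no policy earns more than $w_0e^F$ at $r^*$. Therefore

$$w_0e^F\le V_{\rm fix}\le V_{\rm ad}\le V_{\rm cl}\le w_0e^F,$$

which proves (i) and (ii). For the set (1), linear programming duality gives

$$
\rho(\chi)=\langle m,\chi\rangle-\min\Big\{\eta\Gamma+\sum_k\xi_k:\ \eta+\xi_k\ge|(A^\top\chi)_k|\ \forall k,\ \ \eta,\xi\ge0\Big\}.
$$

Substituting in (4) proves (iii). □

### A.3 Proof of Corollary 2.4

Let $\chi^\circ$ be optimal for one period with budget $\Gamma/H$. Buy-and-hold is the policy of the cost-free flow with $\chi_t=\chi^\circ$ for all $t$. For any admissible $z$, the average $\bar z=H^{-1}\sum_tz_t$ is admissible in the one-period problem. Hence

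$$\langle\chi,r\rangle=H\langle\chi^\circ,m^\circ+A^\circ\bar z\rangle\ge HF^\circ(\Gamma/H),$$

and Lemma 2.1 gives the guarantee.

Conversely, Theorem 2.3(ii) provides a one-period scenario in which every asset has log-return at most $F^\circ(\Gamma/H)$. Repeating it $H$ times gives a point of $U$ at which every $L_{\mathbf i}$ is at most $HF^\circ(\Gamma/H)$. □

### A.4 Proof of Theorem 3.1

Let $v(e)$ be the tail of arc $e$, and put $\Psi(f,y,r)=\sum_ef_e\ell_e(r)-\sum_ef_e\ln(f_e/y_e)$. We first show that, for all proportions $\pi$ and all $r$,

$$
\ln\frac{W(\pi,r)}{w_0}=\max_{f\text{ unit flow}}\Psi\big(f,(f_{v(e)}\pi_e)_e,r\big). \tag{11}
$$

Take a unit flow for which the expression on the right is finite. Consider the random walk from the source that leaves $v$ by $e$ with probability $f_e/f_v$. By induction in topological order, it uses $e$ with probability $f_e$.

Now $W/w_0$ is the sum of $\prod_{e\in L}\pi_ee^{\ell_e(r)}$ over all source–sink paths $L$. Keeping only the paths that the walk can take, we obtain

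$$
\frac W{w_0}\ge\mathrm E\prod_{e\in L}\frac{\pi_ee^{\ell_e(r)}}{f_e/f_{v(e)}}.
$$

Jensen's inequality gives "$\ge$" in (11).

For equality, let $Z_v>0$ be the final wealth produced by one dollar at $v$. Let the walk take the arc $e$ from $v$ to $v'$ with probability $\pi_ee^{\ell_e(r)}Z_{v'}/Z_v$, and let $f$ record its arc probabilities. On every path of this walk, the product above telescopes to $Z_{\rm source}=W/w_0$. Taking the expectation of its logarithm proves (11).

The feasible set of (6) is compact and convex. On it, the entropy term is jointly convex, lower semicontinuous and nonnegative, and it is finite at some point. Thus (9) applies.

For any admissible $\pi$, every pair $(f,y)$ appearing in (11) is feasible in (6). Hence $W(\pi,r^*)\le w_0e^\Phi$, and $V_{\rm cl}\le w_0e^\Phi$. For an optimal $(f,y)$, the stated policy satisfies $y_e=f_{v(e)}\pi_e$ on every arc. By (11), it achieves $\ln(W/w_0)\ge\Psi(f,y,r)\ge\Phi$ for all $r\in U$. □

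### A.5 Proof of Theorem 3.2

Let $g(y)=\ln(1+p-pe^y)$. Then $g(0)=0$, $g'(0)=-p$, and

$$g''(y)=-\frac{p(1+p)e^y}{(1+p-pe^y)^2}.$$

If $(1+p)|y|\le1/4$, then $0.77\le e^y\le1.29$ and $|p(e^y-1)|\le p|y|e^{|y|}\le0.33$. On that range,

$$
\tfrac25\,p(1+p)\le-g''(y)\le3p(1+p). \tag{12}
$$

Every $x\in X$ can be written as $(1+p)a-pb$ with $a,b\in\Delta$. To see this, add the same nonnegative vector to its positive and negative parts until they sum to $1+p$ and $p$. If $p=0$, then $b$ is arbitrary.

Fix a period $t$ and such a representation. Put

$$
\alpha=\ln\langle a,e^{r_t}\rangle,\qquad\beta=\ln\langle b,e^{r_t}\rangle,\qquad\hat G(a,b,r_t)=(1+p)\alpha-p\langle b,r_t\rangle.
$$

Both $\alpha$ and $\beta$ lie between the smallest and largest entries of $r_t$, so $|\beta-\alpha|\le\omega_t$. We have $\ln\langle x,e^{r_t}\rangle=\alpha+g(\beta-\alpha)$, and therefore

$$
\hat G-\ln\langle x,e^{r_t}\rangle=\big[-p(\beta-\alpha)-g(\beta-\alpha)\big]+p\big[\beta-\langle b,r_t\rangle\big].
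$$

By (12) and Taylor's theorem, the first bracket lies in $[0,\frac32p(1+p)\omega_t^2]$. By Jensen's inequality and Hoeffding's lemma, the second lies in $[0,\omega_t^2/8]$. Thus

$$
0\le\hat G-\ln\langle x,e^{r_t}\rangle\le2p(1+p)\omega_t^2. \tag{13}
$$

Apply (9) to $\Psi=\langle\chi,r\rangle-(1+p)\sum_t\mathrm{KL}(q_t\|a_t)$ on the feasible set of (8). The one-node case of (11) reads

$$\ln\langle a,e^{r_t}\rangle=\max_{q\in\Delta}\big[\langle q,r_t\rangle-\mathrm{KL}(q\|a)\big].$$

Hence $\max_q\Psi=\sum_t\hat G(a_t,b_t,r_t)$.

At $r^*$, this sum is at most $\Phi_X$ for all feasible $(a,b)$. The left inequality in (13) then gives $\ln(V_{\rm cl}/w_0)\le\Phi_X$. At an optimal $(a,b)$, the sum is at least $\Phi_X$ throughout $U$. The right inequality in (13) then gives the guarantee of the stated weights.

Finally, suppose the only restriction is the cap $p$, so that $X=(1+p)\Delta-p\Delta$. Every feasible $\chi_t$ lies in $X$. Every point of $X$ is obtained with $a_t=q_t$, which makes the entropy term zero. □

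### A.6 A Reduction Lemma

A *stochastic formula* $\varphi$ has $J$ clauses of three literals each, with repetitions allowed, in variables $s_1,\dots,s_N\in\{-1,1\}$. Each variable is labeled *chosen* or *random*. Let $D_k\ge1$ be the number of occurrences of $s_k$, so that $\sum_kD_k=3J$.

Let $u_N(s)$ count the violated clauses. Obtain $u_{k-1}(s_1,\dots,s_{k-1})$ from $u_k$ by minimizing over $s_k$ if it is chosen, and by averaging over $s_k$ if it is random. Write $u(\varphi)=u_0$. We use the gap form of the inapproximability theorem for stochastic satisfiability.

**Theorem (Condon et al. (1997))** *There is an absolute constant $\varepsilon_0>0$ such that it is PSPACE-hard to distinguish $u(\varphi)=0$ from $u(\varphi)\ge\varepsilon_0J$.*

This is their characterization of PSPACE by debates against a random player, in which the verifier uses logarithmically many coins and reads a constant number of bits. Each test of the verifier is encoded by a constant number of clauses, using auxiliary chosen variables placed last.

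Fix a rational polytope $X$ of weights with more than one point, and either form of gross return, $e^r$ or $1+r$. A *block of strength* $\nu>0$ is a finite list of periods whose returns are rational affine functions of one driver $z\in[-1,1]$. Trading is free at its beginning and at its end, and it has the following properties for some function $\gamma$.

- **(B1)** The returns of the block determine $z$.
- **(B2)** Even with knowledge of $z$, the log-growth of wealth over the block is at most $\gamma(z)$. Some adaptive rule attains $\gamma(z)$ for every $z$.
- **(B3)** $\gamma(-1)=\gamma(1)$, and $\gamma(z)\ge\gamma(1)+\nu(1-|z|)$ for all $z$.

**Lemma A.1** *There is $\lambda>0$, depending only on $X$, with the following property. Given $\varphi$, a block of rational strength $\nu\le\lambda/J$, and an integer $K\ge1$ in unary, one can construct in polynomial time an instance of the form (1), with budget equal to the number of drivers, such that*
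$$
\Big|\frac1K\ln\frac{V_{\rm ad}}{w_0}-3J\gamma(1)-\nu\,u(\varphi)\Big|\le\frac{\varepsilon_0J\nu}4. \tag{14}
$$

**Proof.** *Construction.* Choose a coordinate $x_j$ whose range on $X$ is $[\alpha,\beta]$ with $\alpha<\beta$. Put $d=(\mathbf e_j-\alpha\mathbf 1)/(\beta-\alpha)$, where $\mathbf e_j$ is a unit vector. Then $\langle x,d\rangle$ ranges over exactly $[0,1]$ on $X$.

For clause $l$, define

$$v_l(z)=1-\sum\frac{1\pm z_k}2.$$

The sum runs over the three literals of the clause, and the sign is that of the literal. On the cube, $|v_l|\le2$. At a vertex, $v_l=1$ if the clause is violated and $v_l\le0$ otherwise. With $v^+=\max(v,0)$, it follows that $\sum_lv_l^+=u_N$ at the vertices. Also, $\sum_lv_l^+$ is $(D_k/2)$-Lipschitz in $z_k$.

First let $K=1$. The drivers are $z\in[-1,1]^N$. For $k=1,\dots,N$ in order, add the following periods:

1. if $s_k$ is random, one *betting period* with return vector $\nu D_kz_k(d-\frac12\mathbf 1)$;
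2. in all cases, $D_k$ copies of the block driven by $z_k$.

Then add, for each clause $l$, one *clause period* with return vector $\nu v_l(z)d$. Trading is free at the start of each betting and clause period, so log-growth adds over these segments and the blocks.

*Linearization.* Let $C_1=\|d\|_\infty+1$. Over the betting and clause periods,

$$
\sum_t\|r_t\|_\infty^2\le C_1^2\nu^2\Big(\sum_kD_k^2+4J\Big)\le13C_1^2\nu^2J^2. \tag{15}
$$

For small $r_t$, the log-growth in one period differs from $\langle x,r_t\rangle$ by at most $C_2\|r_t\|_\infty^2$, uniformly on $X$. Choose $\lambda$ small enough that this estimate applies and $13C_1^2C_2\lambda\le\varepsilon_0/4$. Replacing the log-growth by $\langle x,r_t\rangle$ in these periods then changes $\ln W$ by at most $\varepsilon_0J\nu/4$.

It remains to show that the linearized game has value $3J\gamma(1)+\nu u_0$. In that game, betting period $k$ pays $\nu b_kz_k$, where the manager may select any $b_k\in[-D_k/2,D_k/2]$. We set $b_k=0$ for chosen variables. Clause period $l$ pays at most $\nu v_l(z)^+$. The manager can attain this amount, because (B1) has revealed $z$ by then.

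*Upper bound.* Fix an adaptive policy, and construct a vertex $z=s$ one coordinate at a time. For a chosen variable, take $s_k$ with $u_k=u_{k-1}$. For a random variable, the bet $b_k$ is determined by $s_1,\dots,s_{k-1}$. The average of $b_ks_k+u_k$ over the two signs is $u_{k-1}$, so some sign gives $b_ks_k+u_k\le u_{k-1}$. Take that sign.

Summing gives $\sum_kb_ks_k+u_N(s)\le u_0$. Each of the $3J$ blocks pays at most $\gamma(1)$, so the total is at most $3J\gamma(1)+\nu u_0$.

*Lower bound.* After observing $z_k$, the manager records its sign $s_k$, with $s_k=1$ if $z_k=0$. For a random variable, the manager bets

$$
b_k=-\tfrac12\big[u_k(s_1,\dots,s_{k-1},1)-u_k(s_1,\dots,s_{k-1},-1)\big].
$$

Flipping $s_k$ changes $u_N$ by at most $D_k$, and minimization and averaging over later variables preserve this bound. Hence $|b_k|\le D_k/2$, and the bet is admissible.

We have $b_ks_k+u_k=u_{k-1}$ for random variables and $u_k\ge u_{k-1}$ for chosen ones. Therefore $\sum_kb_ks_k+u_N(s)\ge u_0$. Since $|z_k-s_k|=1-|z_k|$, the Lipschitz bounds give

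$$
\sum_kb_kz_k+\sum_lv_l(z)^+\ge u_0-\sum_kD_k(1-|z_k|).
$$

By (B2) and (B3), the manager earns at least $3J\gamma(1)+\nu\sum_kD_k(1-|z_k|)$ from the blocks. Adding $\nu$ times the previous inequality shows that the total is at least $3J\gamma(1)+\nu u_0$.

*Repetition.* For general $K$, place $K$ copies in sequence, each with new drivers. The manager uses the rule above in each copy. For the upper bound, the vertex is constructed in each copy given the history of the earlier ones. Both bounds add over the copies. □

By (14), the values of $\ln V_{\rm ad}$ in the two cases of the theorem of Condon et al. lie on opposite sides of the threshold

$$\ln w_0+3KJ\gamma(1)+\tfrac12\varepsilon_0KJ\nu,$$

each at distance at least $\varepsilon_0KJ\nu/4$ from it. We may take $\varepsilon_0$ rational. In every block below, $\gamma(1)$ is given by an explicit formula in logarithms and exponentials and can be computed to the required precision in polynomial time. Consequently,

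$$
\text{estimating }\ln V_{\rm ad}\text{ within }\varepsilon_0KJ\nu/8\text{ distinguishes the two cases.} \tag{16}
$$

### A.7 Proof of Theorem 3.3

*The block.* Choose $x^\circ\in X$ with total short position $p$, and let $S$ be the set of its negative coordinates. Both $S$ and its complement are nonempty. The minimum of $\sum_{i\in S}x_i$ over $X$ is $-p$, and $p$ is rational.

In a period with return vector $y\mathbf 1_S$, where $y\le0$, the log-growth is

$$\ln\Big(1+(e^y-1)\sum_{i\in S}x_i\Big).$$

It is maximized by $x^\circ$ for every such $y$, and the maximum is $g(y)$, with $g$ as in Section A.5.

Let $\delta>0$ be rational with $2(1+p)\delta\le1/4$. The block has two periods, with return vectors $-\delta(1+z)\mathbf 1_S$ and $-\delta(1-z)\mathbf 1_S$. Properties (B1) and (B2) hold with

$$\gamma(z)=g(-\delta(1+z))+g(-\delta(1-z)).$$

This function is even. By (12), $\gamma''\le-2\nu$, where

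$$\nu=\tfrac25\,p(1+p)\delta^2.$$

Hence $\gamma(z)-\gamma(1)\ge\nu(1-z^2)\ge\nu(1-|z|)$, which is (B3).

*(i)* Take $\delta=1/(MJ)$, where $M$ is a large integer depending only on $X$. Then $\nu\le\lambda/J$, and (7) holds in every period.

Let $\Omega_0$ be the value of $\Omega$ for one copy. The blocks contribute $3J\cdot2\cdot(2\delta)^2=24J\delta^2$. By (15), the other periods contribute at most $52C_1^2\nu^2J^2$, which is at most $J\delta^2$ for large $M$. Thus

$$24J\delta^2\le\Omega_0\le25J\delta^2\le1.$$

Set $K=\lceil1/\Omega_0\rceil$. This is polynomial in $J$, and $\Omega=K\Omega_0$ lies in $[1,2]$. With $c_0=\varepsilon_0/500$,

$$
c_0\,p(1+p)\Omega\le25c_0KJ\,p(1+p)\delta^2=\varepsilon_0KJ\nu/8.
$$

The claim follows from (16).

*(ii)* Fix the block above, and let $0<\epsilon\le2\nu/3$. Use a single driver $z$. The instance consists of a period with return $\epsilon z(d-\frac12\mathbf 1)$, then the block, then two periods with returns $\epsilon zd$ and $-\epsilon zd$. It satisfies (7) for small $\epsilon$. The following estimates of $\ln(W/w_0)$ hold up to $O(\epsilon^2)$.

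For a fixed policy, the three periods outside the block together pay a constant multiple of $z$. One of $z=\pm1$ therefore holds the total to at most $\gamma(1)$.

An adaptive manager who makes a zero bet in the first period earns $\gamma(z)+\epsilon|z|\ge\gamma(1)+\epsilon$. Choosing $z=\pm1$ against the first bet holds any adaptive policy to at most $\gamma(1)+\epsilon$.

A clairvoyant manager earns $\gamma(z)+\frac32\epsilon|z|\ge\gamma(1)+\frac32\epsilon$. For small $\epsilon$, the three values are therefore distinct. □

### A.8 Proof of Theorem 3.4

For each model, we give a block that does not depend on $\varphi$ and has positive strength. It then also has strength $\nu=1/(MJ)$ for a sufficiently large constant integer $M$. The tolerance in (16) becomes $\varepsilon_0K/(8M)$, which exceeds any prescribed constant when $K$ is a large enough constant. This proves hardness within any constant factor.

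*(i)* Choose $i$ with $b=\max_{x\in X}x_i>0$. Use two periods with return vectors $\frac14(1+z)\mathbf e_i$ and $\frac14(1-z)\mathbf e_i$. Both are nonnegative, so a portfolio with $x_i=b$ is optimal for every $z$. Thus (B1) and (B2) hold with

$$
\gamma(z)=\ln\big(1+\tfrac b4(1+z)\big)+\ln\big(1+\tfrac b4(1-z)\big).
$$

This function is even, and $\gamma''\le-b^2/32$. Hence (B3) holds with strength $b^2/64$. For large $M$, all returns in the instance have absolute value at most $1/2$.

*(ii)* Here $X=\{(x,1-x):0\le x\le1/2\}$. Put $R=e^{\kappa/2}$, $\theta=e^{-\kappa}$ and $\delta=\kappa/4$.

First consider a *pair* of periods with log-returns $(y,0)$ and $(\kappa/2,0)$, where $y$ is known and $|y|\le\delta$. Trading is free before the pair and costs $\kappa$ between its two periods. Start with holdings $(x,1-x)$, and let $(h_1,h_2)$ be the holdings after the intermediate trade. The weight limit requires $h_1\le h_2$, and the final wealth is $Rh_1+h_2$.

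Suppose $y\le0$. Since $\theta R<1$ and $\theta<R$, no transfer increases $Rh_1+h_2$. Since $Re^y\ge1$, the final wealth is at most

$$Rxe^y+1-x\le\frac{1+Re^y}2.$$

The choice $x=1/2$ with no intermediate trade is feasible and attains this bound.

Suppose $y\ge0$. The quantity $e^{-y}h_1+h_2$ equals $1$ before the trade. No transfer increases it, because $\theta<e^{-y}\le1$. Together with $h_1\le h_2$, this gives $h_1\le1/(1+e^{-y})$. The final wealth is therefore at most

$$1+(R-e^{-y})h_1\le\frac{1+R}{1+e^{-y}}.$$

The choice $x=1/(1+e^y)$ with no intermediate trade is feasible and attains this bound.

The block begins with two cost-free periods with returns $\delta z\mathbf 1$ and $-\delta z\mathbf 1$. These reveal $z$ and together leave wealth unchanged. They are followed by one pair with $y=\delta z$ and one pair with $y=-\delta z$. Thus (B1) and (B2) hold with

$$
\gamma(z)=\ln\frac{1+Re^{-y}}2+\ln\frac{1+R}{1+e^{-y}},\qquad y=\delta|z|.
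$$

The derivative of the right-hand side in $y$ is

$$\frac{e^{-y}}{1+e^{-y}}-\frac{Re^{-y}}{1+Re^{-y}}.$$

It is continuous, and it is negative because $R>1$. It is therefore bounded away from zero on $[0,\delta]$, and (B3) holds with a positive strength that depends only on $\kappa$. □
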